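# SHARP LIMITS ON $L_1$ PENALIZED AND CONDITION NUMBER CONSTRAINED ESTIMATION OF PRECISION MATRIX UNDER POLYNOMIAL TAILS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guo and Zhang (2017) estimate a $p\times p$ precision matrix from $n$ observations by combining an $L_1$ penalty with a condition number bound. We study how far their spectral norm guarantees can be improved when each coordinate has $\beta>2$ bounded moments. Let $k^2$ bound their sparsity index, and fix $\eta>0$. Under their structural conditions, including irrepresentability, and for $k\le p^{1-\eta}$, a smaller penalty attains the rate
$$k\sqrt{\log(p)/n}+p^{2/\beta}(k/n)^{1-2/\beta}$$
whenever this tends to zero. In the worst case, no estimator computed from the sample mean and covariance improves on the second term. If also $k\to\infty$ and $k\le p^{1/2-\eta}$, no choice of the two tuning parameters improves on the sum, and choices that avoid false edges can be worse by a factor $k^{2/\beta}$. Without the penalty, the error is at least of order $\min(1,\sqrt{p/n})$ for every sequence of distributions with bounded fourth moments, covariance eigenvalues bounded away from zero and infinity, and correlation matrix bounded away from the identity. We also construct models in which the penalty and the constraint each fail alone, but are consistent together.

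*Key words and phrases:* Condition number, graphical lasso, lower bound, polynomial tails, precision matrix.

## 1. Introduction

Most estimators of a large precision matrix use the data only through the sample covariance matrix $\mathbf S_n$. This reduction is harmless for normal data. It is also routinely made when only finitely many moments exist, and its cost then needs to be understood.

Guo and Zhang (2017) combined the correlation-based $L_1$ penalized likelihood of Rothman et al. (2008) with the condition number constraint of Won et al. (2013). They gave three sufficient conditions for inconsistency when the penalty is absent. With the penalty and $\beta\ge4$ moments, they obtained the spectral norm rate $kp^{2\tau/\beta}n^{-1/2}$ for any $\tau>2$. Here $k^2=\min(1+s_n,t_n^2)$, where $s_n$ counts the non-zero off-diagonal entries of the precision matrix and $t_n$ is the largest number of non-zero entries in a row. In that result the constraint is asymptotically inactive.

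Several related bounds are known. The argument of Guo and Zhang follows Ravikumar et al. (2011), and takes the penalty above the largest entrywise error of $\mathbf S_n$; see Graczyk et al. (2025) for a recent extension of this method. Cai, Liu and Luo (2011) showed that CLIME keeps its Gaussian rate when $p\le n^a$ with $a<\beta/4-1$. The best bound that we can extract from earlier work combines the argument of Ravikumar et al. with Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). For $\beta\ge4$, it is
$$k\sqrt{\log(p)/n}+k\,(np)^{2/\beta}\log(p)/n. \tag{1.1}$$
The first term is the Gaussian minimax rate for row-sparse precision matrices, under the conditions of Cai, Liu and Zhou (2016). It can be attained with four moments if $\mathbf S_n$ is replaced by a robust pilot estimator (Avella-Medina et al. (2018)). These results leave open what is possible with $\mathbf S_n$ itself.

In this paper, we show that the correct second term is
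$$\rho_n=p^{2/\beta}(k/n)^{1-2/\beta},$$
which is smaller than that in (1.1) by the factor $k^{2/\beta}\log p$. The upper bound holds for all $\beta>2$, under the structural conditions of Guo and Zhang, when $k\le p^{1-\eta}$ and the rate tends to zero. The lower bound applies to every function of the sample mean and covariance. It holds because a single outlier on $k$ coordinates leaves almost the same trace in $\mathbf S_n$ as a true factor on those coordinates. We also treat oracle tuning, remove the three conditions for inconsistency under bounded fourth moments, and give an example in which the constraint is indispensable.

Two ingredients have clear precedents. Chen, Xu and Wu (2013) split the error of $\mathbf S_n$ at the penalty level in their Frobenius norm analysis of the graphical lasso. They bound the excess entry by entry, whereas we bound it observation by observation. Rare outliers are a standard device for lower bounds on the sample mean (Catoni (2012)).

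Section 2 presents the upper and lower bounds, and Section 3 gives the example. All proofs are in the Supplementary Materials that follow.

We use the following notation. The spectral, Frobenius, trace, maximum row sum and maximum entry norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$. We put $|A|_1=\sum_{j\ne l}|A_{jl}|$, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. Limits are taken as $n\to\infty$, with $p=p_n\to\infty$. Positive constants $c$ and $C$ depend only on the fixed constants in the assumptions and can change between occurrences.

## 2. Limits of Condition Number Constrained Estimation of $\Sigma_0^{-1}$

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with covariance $\Sigma_0=W_0\Gamma_0W_0$, where $\Gamma_0$ is the correlation matrix and $W_0$ is diagonal. Put $\Theta_0=\Sigma_0^{-1}$ and $\Omega_0=\Gamma_0^{-1}$. The sample covariance factors in the same way:
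$$\mathbf S_n=n^{-1}\sum_i(X_i-\overline X)(X_i-\overline X)^T=\widehat W\mathbf R_n\widehat W.$$
For $\mu\ge0$ and $\kappa\in[1,\infty]$, define $\widehat\Theta_{\mu,\kappa}=\widehat W^{-1}\widehat\Omega_{\mu,\kappa}\widehat W^{-1}$, where
$$\widehat\Omega_{\mu,\kappa}=\mathop{\arg\min}_{\Omega\succ0,\ \operatorname{cond}(\Omega)\le\kappa}\big\{-\log\det\Omega+\langle\mathbf R_n,\Omega\rangle+\mu|\Omega|_1\big\}. \tag{2.1}$$
This is the estimator $\widehat\Theta_{\rm prop-2}$ of Guo and Zhang (2017). The cases $\mu=0$ and $\kappa=\infty$ are their $\widehat\Theta_{\rm prop-1}$ and $\widehat\Theta_{\rm RBLZ}$. An undefined estimator is assigned infinite loss.

### 2.1. Lower bound: without $L_1$ penalty

Our first result holds for each sequence of distributions, rather than only in the worst case.

**Theorem 1** (inconsistency without the penalty)**.** *Suppose that $K^{-1}\le\lambda_{\min}(\Sigma_0)\le\lambda_{\max}(\Sigma_0)\le K$, $\max_jE|X_{1j}-EX_{1j}|^4\le K$ and $\|\Gamma_0-I\|_2\ge\delta$, for constants $K$ and $\delta>0$. Then, with probability tending to one,*
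$$\inf_{\kappa\ge1}\|\widehat\Theta_{0,\kappa}-\Theta_0\|_2\ge c\min\big(1,\sqrt{p/n}\big).$$

**Corollary 1.** *Suppose that the data are normal, the eigenvalues of $\Sigma_0$ lie in $[K^{-1},K]$, and $\log(p)/n\to0$. Some sequence $\kappa_n$ makes $\widehat\Theta_{0,\kappa_n}$ consistent in spectral norm if and only if $\min(p/n,\|\Gamma_0-I\|_2)\to0$.*

Theorem 2 of Guo and Zhang assumes a limiting spectral distribution and one of their Conditions B1–B3. None of these is needed here. The failure of eigenvalue shrinkage is well understood for linear transforms of independent variables (Ledoit and Péché (2011); Donoho, Gavish and Johnstone (2018)), but Theorem 1 allows arbitrary dependence among the coordinates. Its order is attained for normal data when $p/n\to0$.

### 2.2. Rate of convergence: with $L_1$ penalty

Fix $\beta>2$, $K>1$ and $\gamma,\eta\in(0,1)$. Let $\mathcal S=\{(j,l):(\Theta_0)_{jl}\ne0\}$ and $H=\Gamma_0\otimes\Gamma_0$. For a positive integer $k=k_n$, let $\mathcal P_k$ consist of the distributions that satisfy the following conditions.

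D1. $\lambda_{\min}(\Sigma_0)\ge K^{-1}$, $\|\Sigma_0\|_\infty\le K$ and $\max_jE|X_{1j}-EX_{1j}|^\beta\le K$.

D2. $\|H_{\mathcal{SS}}^{-1}\|_\infty\le K$ and $\max_{e\notin\mathcal S}\|H_{e\mathcal S}H_{\mathcal{SS}}^{-1}\|_1\le\gamma$, where $\|\cdot\|_1$ is the vector $L_1$ norm.

D3. $\min(1+s_n,t_n^2)\le k^2$.

These are the structural and moment assumptions in Theorems 3 and 4 of Guo and Zhang, extended to $2<\beta<4$. The extension admits the $t_3$ tails used in their simulations. Define
$$\mu_n^*=\sqrt{\frac{\log p}{n}}+\frac1n\Big(\frac{np}{k}\Big)^{2/\beta},\qquad\text{so that}\qquad k\mu_n^*=k\sqrt{\frac{\log p}{n}}+\rho_n .$$

**Theorem 2** (rate under polynomial tails)**.** *Suppose that $k\le p^{1-\eta}$. There is a constant $A=A(\beta,K,\gamma,\eta)$ such that the following holds along any sequence of distributions in $\mathcal P_k$. If $\mu_n\ge A\mu_n^*$, $k\mu_n\to0$ and $\liminf\{\kappa_n-\operatorname{cond}(\Omega_0)\}>0$, then*
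$$\|\widehat\Theta_{\mu_n,\kappa_n}-\Theta_0\|_2+\|\widehat\Theta_{\mu_n,\kappa_n}^{-1}-\Sigma_0\|_2=O_P(k\mu_n).$$

The choice $\mu_n=A\mu_n^*$ depends on $\beta$ and $k$, and we do not address adaptation. It gives the Gaussian rate when $p=O\{kn^{\beta/4-1}(\log p)^{\beta/4}\}$. For a comparison, take $\beta=8$ and $k^2\log(p)/n\to0$. Condition C2 of Guo and Zhang then forces $p=o(n/k^2)$, while Theorem 2 allows $p=o\{(n/k)^3\}$.

### 2.3. Lower bounds: with $L_1$ penalty

From here on, $K$ is assumed to exceed a constant that depends only on $\beta$ and $\eta$. The next bound is non-asymptotic and is not restricted to (2.1).

**Theorem 3** (lower bound for functions of $\overline X$ and $\mathbf S_n$)**.** *Let $n,p\ge2$ and $1\le k\le p$. Every estimator $\widetilde\Theta$ that is a measurable function of $(\overline X,\mathbf S_n)$ satisfies*
$$\sup_{P\in\mathcal P_k}P\Big\{\|\widetilde\Theta-\Theta_0\|_2\ge\frac{\min(1,\rho_n)}{80}\Big\}\ge\frac15 .$$

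The theorem covers the graphical lasso, CLIME, nodewise regression and their non-convex variants, with any tuning computed from $\mathbf S_n$. When $\rho_n\to0$ is the dominant term, (2.1) is therefore rate optimal among all such methods. Theorems 2 and 3 immediately give the dimension threshold.

**Corollary 2.** *Suppose that $k\le p^{1-\eta}$ and $k^2\log(p)/n\to0$. Some function of $(\overline X,\mathbf S_n)$ is consistent for $\Theta_0$ in spectral norm, uniformly over $\mathcal P_k$, if and only if $p=o\{(n/k)^{\beta/2-1}\}$.*

Cross validation uses more than $\mathbf S_n$, so it escapes Theorem 3. For the family (2.1), we can allow even an oracle to choose the tuning parameters, and we recover both terms of the rate. A *false edge* is a non-zero entry of the estimate outside $\mathcal S$.

**Theorem 4** (lower bound for arbitrary tuning)**.** *Suppose that $k\to\infty$, $k\le p^{1/2-\eta}$ and $k^2\log(p)/n\to0$. For each statement below, there are distributions in $\mathcal P_k$ under which it holds with probability at least $1/3$ for all large $n$.*

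*(a) For every $(\mu,\kappa)$, $\|\widehat\Theta_{\mu,\kappa}-\Theta_0\|_2\ge c\min(1,k\mu_n^*)$.*

*(b) For every $(\mu,\kappa)$ such that $\widehat\Theta_{\mu,\kappa}$ has no false edge,*
$$\|\widehat\Theta_{\mu,\kappa}-\Theta_0\|_2\ge c\min\big\{1,\ k\sqrt{\log(p)/n}+k^{2/\beta}\rho_n\big\}.$$

Under exponential tails, one penalty level both excludes false edges and gives the usual spectral rate (Ravikumar et al. (2011)). Part (b) shows that these aims conflict under polynomial tails. When $\rho_n$ dominates and $k^{2/\beta}\rho_n\to0$, excluding false edges costs a factor of at least $ck^{2/\beta}$. This explains why an argument that begins by proving support inclusion cannot give Theorem 2.

## 3. An Example Requiring Both the Penalty and the Constraint

By Theorems 2 and 4, the constraint does not improve the worst-case rate in the range they cover. For particular models, however, it can restore consistency beyond the threshold in Corollary 2.

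**Theorem 5** (consistency of the combination only)**.** *Suppose that $\beta\ge4$, $k\to\infty$, $k^2\log(p)/n\to0$, $p\ge n$ and $\rho_n\to\infty$. There are distributions in $\mathcal P_k$, with $\operatorname{cond}(\Omega_0)\to2$, for which both of the following hold.*

*(a) With probability tending to one,*
$$\inf_\kappa\|\widehat\Theta_{0,\kappa}-\Theta_0\|_2\ge c\qquad\text{and}\qquad\inf_\mu\|\widehat\Theta_{\mu,\infty}-\Theta_0\|_2\ge c .$$

*(b) If $\mu_n=A\sqrt{\log(p)/n}$ with a sufficiently large constant $A$, then $\|\widehat\Theta_{\mu_n,2}-\Theta_0\|_2\xrightarrow{P}0$.*

The assumptions hold, for instance, if $k\asymp n^{1/3}$ and $p\asymp n^\beta$. In the example, the penalty removes the diffuse sampling noise, and the constraint removes the large eigenvalues created by outliers. The choice $\kappa=2$ lies on the boundary excluded by Guo and Zhang's condition $\liminf\{\kappa_n-\operatorname{cond}(\Omega_0)\}>0$.

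## Supplementary Materials

### S.1. Preliminaries

Write $\widehat\Omega=\widehat\Omega_{\mu,\kappa}$, $\widehat\Gamma=\widehat\Omega^{-1}$, $\widehat\Sigma=\widehat\Theta^{-1}$ and $N=\mathbf R_n-\Gamma_0$. The minimizer in (2.1) is unique by strict convexity.

The eigenvalues of $\Sigma_0$ lie in $[K^{-1},K]$. Hence $\|\widehat\Theta-\Theta_0\|_2$ and $\|\widehat\Sigma-\Sigma_0\|_2$ are comparable once either is small. Similarly, when the right side is small,
$$\|\widehat\Gamma-\Gamma_0\|_2\le C\big(\|\widehat\Theta-\Theta_0\|_2+\|\widehat W-W_0\|_2\big), \tag{S.1}$$
and the same holds with the errors of $\widehat\Gamma$ and $\widehat\Theta$ interchanged.

In all our examples, $\Gamma_0$ is block diagonal with blocks $B$ of size at most $k$, and no $B^{-1}$ has a zero entry. Then $H_{e\mathcal S}=0$ for $e\notin\mathcal S$, and $\|H_{\mathcal{SS}}^{-1}\|_\infty=\max_B\|B^{-1}\|_\infty^2$. This maximum is bounded by an absolute constant in each example, which verifies D2 and D3.

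**Lemma 1.** *Let $a=\lambda_{\min}(\widehat\Gamma)$ and $b=\lambda_{\max}(\widehat\Gamma)$. There is a symmetric $Z$, with zero diagonal and $\|Z\|_{\max}\le1$, such that $M=\mathbf R_n+\mu Z$, $\Lambda_+=(M-bI)_+$ and $\Lambda_-=(aI-M)_+$ satisfy*
$$\widehat\Gamma=M-\Lambda_++\Lambda_-,\qquad \operatorname{tr}\Lambda_+=(b/a)\operatorname{tr}\Lambda_- .$$
*The ranges of $\Lambda_+$ and $\Lambda_-$ lie in the eigenspaces of $\widehat\Gamma$ for $b$ and $a$, respectively. Both matrices vanish if $b<\kappa a$. Moreover, $a\le1\le b$.*

*Proof.* By the subdifferential sum rule, there is a subgradient $Z$ of $|\cdot|_1$ at $\widehat\Omega$ such that $\widehat\Omega$ minimizes $-\log\det\Omega+\langle M,\Omega\rangle$ over the feasible set. In particular, it does so over $\{b^{-1}I\preceq\Omega\preceq a^{-1}I\}$. Hadamard's inequality in an eigenbasis of $M$ shows that $\widehat\Gamma$ is obtained by clipping the eigenvalues of $M$ to $[a,b]$, as in Won et al. (2013). If the constraint is inactive, stationarity gives $\widehat\Gamma=M$.

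The feasible set is a cone, so optimality under scaling gives $\langle M,\widehat\Omega\rangle=p$. This is the trace identity. It implies $\operatorname{tr}\widehat\Gamma\le\operatorname{tr}M=p$, so $a\le1$. Finally, $p=\langle\mathbf R_n,\widehat\Omega\rangle+\mu|\widehat\Omega|_1\ge p/b$. $\square$

Part (i) of the next lemma extends the screening rule of Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012) to the constrained problem.

**Lemma 2.** *(i) If $|(\mathbf R_n)_{jl}|\le\mu$ whenever $j$ and $l$ lie in different parts of a partition, then $\widehat\Omega$ is block diagonal for that partition.*

*(ii) Suppose that $\Gamma_0=B\oplus B'$ with $B$ of size $k$, that $|N_{jl}|\le\nu$ for all $j\le k$ and all $l$, and that $\mu\ge2\nu$. Then the leading $k\times k$ block $\widehat\Omega_B$ satisfies*
$$\mu|\widehat\Omega_B|_1\le2\|\widehat\Gamma-\Gamma_0\|_2\,\|B^{-1}-I\|_* .$$

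*Proof.* (i) Deleting the off-diagonal blocks does not increase the condition number, and does not decrease the determinant. Each deleted term $(\mathbf R_n)_{jl}\Omega_{jl}+\mu|\Omega_{jl}|$ is non-negative. The claim follows from uniqueness.

(ii) By (i), $\widehat\Omega$ is block diagonal. Since $a\le1\le b$, replacing $\widehat\Omega_B$ by $(1-x)\widehat\Omega_B+xI$ preserves feasibility for $0\le x\le1$. The derivative of the objective at $x=0$ is non-negative, so
$$\mu|\widehat\Omega_B|_1\le\langle\widehat\Gamma_B-B,\widehat\Omega_B-B^{-1}\rangle+\langle\widehat\Gamma_B-B,B^{-1}-I\rangle-\langle N_B,\widehat\Omega_B-I\rangle .$$
The first term equals $2k-\operatorname{tr}(\widehat\Gamma_BB^{-1})-\operatorname{tr}(B\widehat\Gamma_B^{-1})\le0$. The second is at most $\|\widehat\Gamma-\Gamma_0\|_2\|B^{-1}-I\|_*$. The last is at most $\nu|\widehat\Omega_B|_1$, since $N$ has zero diagonal. $\square$

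### S.2. Proofs of Theorem 1 and Corollary 1

*Step 1: an accurate estimator must be close to $\mathbf S_n$ in trace norm.* Let $\mu=0$, $d=\|\widehat\Sigma-\Sigma_0\|_2$ and $V=\sum_j|(\mathbf S_n-\Sigma_0)_{jj}|$. Suppose that $d$ is below a small constant.

The matrices $\widehat\Sigma$ and $\widehat\Gamma$ have the same correlation matrix. It is within $Cd$ of $\Gamma_0$, and its eigenvalues lie in $[a/b,b/a]$. Thus $b/a-1\ge\delta/2$, and Lemma 1 gives
$$\frac\delta2\operatorname{tr}\Lambda_-\le p-\operatorname{tr}\widehat\Gamma=\sum_j\Big\{1-\frac{\widehat\Sigma_{jj}}{(\mathbf S_n)_{jj}}\Big\}\le2K(pd+V).$$
For the last inequality, note that a positive summand has $(\mathbf S_n)_{jj}>\widehat\Sigma_{jj}\ge1/(2K)$.

As $\mathbf R_n\succeq0$, we have $\Lambda_-\preceq I$. Hence $\operatorname{tr}(\widehat W\Lambda_-\widehat W)\le K\operatorname{tr}\Lambda_-+V$. From $\mathbf S_n-\widehat\Sigma=\widehat W(\Lambda_+-\Lambda_-)\widehat W$ we get
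$$\|\mathbf S_n-\widehat\Sigma\|_*\le\operatorname{tr}(\mathbf S_n-\widehat\Sigma)+2\operatorname{tr}(\widehat W\Lambda_-\widehat W).$$
Therefore, with $C$ independent of $\kappa$,
$$\|\mathbf S_n-\Sigma_0\|_*\le C(pd+V). \tag{S.2}$$

*Step 2: $\mathbf S_n$ is far from $\Sigma_0$ in trace norm.* If $p\ge2n$, compression to the kernel of $\mathbf S_n$ gives $\|\mathbf S_n-\Sigma_0\|_*\ge p/(2K)$.

Now let $p<2n$. Assume without loss of generality that $EX_1=0$, and put $S^\circ=n^{-1}\sum_iX_iX_i^T$. Form $g=\lfloor n/m\rfloor$ disjoint groups of $m=\lfloor p/2\rfloor$ observations. Let $Y_h$ be the sum of $X_iX_i^T-\Sigma_0$ over group $h$. The same rank argument gives $\|Y_h\|_*\ge mp/(2K)$ for every sample.

The trace norm has cotype two (Tomczak-Jaegermann (1974)). That is, for fixed matrices $A_h$ and independent uniform signs $\sigma_h$,
$$E\Big\|\sum_h\sigma_hA_h\Big\|_*\ge c\Big(\sum_h\|A_h\|_*^2\Big)^{1/2},$$
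where $c$ is absolute. Jensen's inequality and symmetrization now give
$$E\|S^\circ-\Sigma_0\|_*\ge\frac1{2n}E\Big\|\sum_h\sigma_hY_h\Big\|_*\ge\frac{c\sqrt g\,mp}{n}\ge cp\sqrt{p/n}.$$
By the Efron–Stein inequality, the variance of $\|S^\circ-\Sigma_0\|_*$ is at most $2E\|X_1\|_2^4/n\le Cp^2/n$. Also $\|S^\circ-\mathbf S_n\|_*=\|\overline X\|_2^2=O_P(p/n)$.

In both cases, $\|\mathbf S_n-\Sigma_0\|_*\ge cp\min(1,\sqrt{p/n})$ with probability tending to one. The term $V=O_P(p/\sqrt n)$ is of smaller order, so (S.2) proves Theorem 1. $\square$

Necessity in Corollary 1 follows by applying Theorem 1 along a subsequence. For sufficiency, take $\kappa_n=1$ when $\|\Gamma_0-I\|_2\le p/n$. The estimator is then $\widehat W^{-2}$, with error $O_P(\|\Gamma_0-I\|_2+\sqrt{\log(p)/n})$. For the remaining $n$ we have $p/n\to0$, and we take $\kappa_n=2K^4$. The estimator then equals $\mathbf S_n^{-1}$ with probability tending to one, and has error $O_P(\sqrt{p/n})$. $\square$

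### S.3. Proof of Theorem 2

**Lemma 3.** *Suppose that $\max_jE|X_{1j}-EX_{1j}|^\beta\le K$, $k\le p^{1-\eta}$ and $k=o(n)$. Then $\mathbf S_n-\Sigma_0=E_1+E_2$, where $\|E_1\|_{\max}\le C\mu_n^*$ with probability tending to one, and $E\|E_2\|_F\le Kk\mu_n^*$.*

*Proof.* Assume $EX_1=0$. Put $U=n\mu_n^*$ and $T=U/\log p$. For large $n$,
$$npU^{-\beta/2}\le k,\qquad nT^{-\beta/2}\le p^{-\eta/2}.$$
We split the products $X_{ij}X_{il}$ according to their absolute values. Note that $E|X_{ij}X_{il}|^{\beta/2}\le K$.

*Products above $U$.* Define
$$(E_2)_{jl}=n^{-1}\sum_iX_{ij}X_{il}\,\mathrm I(|X_{ij}X_{il}|>U).$$
For any vector $y$, since $\beta\ge2$,
$$\Big\{\sum_{j,l}y_j^2y_l^2\,\mathrm I(|y_jy_l|>1)\Big\}^{1/2}\le\Big(\sum_{j,l}|y_j|^\beta|y_l|^\beta\Big)^{1/2}=\sum_j|y_j|^\beta .$$
Apply this to $y=X_i/\sqrt U$ and sum over $i$. We obtain
$$E\|E_2\|_F\le\mu_n^*\,npKU^{-\beta/2}\le Kk\mu_n^*.$$

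*Products in $(T,U]$.* Let $r=\lceil4/\eta\rceil$. The probability that some coordinate $j$ has $r$ observations with $X_{ij}^2>T$ is at most $p(KnT^{-\beta/2})^r\to0$. Outside this event, each pair $(j,l)$ has at most $2r$ products in $(T,U]$. They contribute at most $2r\mu_n^*$ to the average.

*Products at most $T$.* The truncation bias is at most $KT^{1-\beta/2}\le KT/n\le K\mu_n^*$. A truncated product has second moment at most $v$, where $v=C$ if $\beta\ge4$, and $v=KT^{2-\beta/2}\le KT^2/n$ if $\beta<4$. By Bernstein's inequality and a union bound, with probability tending to one, all the centered averages are bounded by
$$C\big\{\sqrt{v\log(p)/n}+T\log(p)/n\big\}\le C\mu_n^* .$$

Finally, the Marcinkiewicz–Zygmund inequality gives $E\max_j|\overline X_j|^\beta\le Cpn^{-\beta/2}$. Thus $\|\overline X\,\overline X^T\|_{\max}=O_P(p^{2/\beta}/n)=o_P(\mu_n^*)$. $\square$

**Lemma 4.** *Assume D1–D3 and put $c_1=(1-\gamma)/4$. Let $N'$ be $N$ with its entries clipped to $[-c_1\mu,c_1\mu]$, and let $N''=N-N'$. If $\mu>0$ and $k\mu+\|N''\|_F$ is below a small constant, then*
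$$\|\widehat\Omega_{\mu,\infty}-\Omega_0\|_2\le C(k\mu+\|N''\|_F).$$

*Proof.* We first find a matrix $\Omega'$ and a subgradient $Z'$ of $|\cdot|_1$ at $\Omega'$ such that
$$\|\Omega'-\Omega_0\|_2\le Ck\mu,\qquad \zeta:=\|\mathbf R_n+\mu Z'-\Omega'^{-1}\|_F\le\|N''\|_F+2k\mu. \tag{S.3}$$

If $s_n\le k^2$, take $\Omega'=\Omega_0$. Let $Z'$ equal $\operatorname{sign}(\Omega_0)$ on the off-diagonal part of $\mathcal S$, zero on the diagonal, and $-N'/\mu$ outside $\mathcal S$. Then (S.3) holds.

Otherwise $t_n\le k$, and we apply the witness method of Ravikumar et al. (2011) to $\Gamma_0+N'$. Let $\mathcal B$ be the set of symmetric matrices $\Delta$ supported on $\mathcal S$ with $\|\Delta\|_{\max}\le2K\mu$. On $\mathcal B$ we have $\|\Delta\|_\infty\le2Kk\mu$, and $\|\Gamma_0\|_\infty\le K^2$ by D1. Hence
$$Q(\Delta):=(\Omega_0+\Delta)^{-1}-\Gamma_0+\Gamma_0\Delta\Gamma_0=\sum_{m\ge2}(-\Gamma_0\Delta)^m\Gamma_0$$
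satisfies $\|Q(\Delta)\|_{\max}\le Ck\mu^2\le c_1\mu$.

Map $\Delta$ to the minimizer $D$, over symmetric matrices supported on $\mathcal S$, of the strongly convex function
$$\tfrac12\langle D,\Gamma_0D\Gamma_0\rangle+\langle N'-Q(\Delta),D\rangle+\mu|\Omega_0+D|_1 .$$
This map is continuous. Its optimality condition is $H_{\mathcal{SS}}D_{\mathcal S}=\{Q(\Delta)-N'-\mu Z\}_{\mathcal S}$ for a subgradient $Z$. By D2, $\|D\|_{\max}\le K(1+2c_1)\mu$, so $D\in\mathcal B$. Brouwer's theorem provides a fixed point $\Delta$.

Put $\Omega'=\Omega_0+\Delta$ and $Z'=(\Omega'^{-1}-\Gamma_0-N')/\mu$. Then $Z'=Z$ on $\mathcal S$. Outside $\mathcal S$, D2 gives $|Z'_{jl}|\le\gamma(1+2c_1)+2c_1\le1$. So $Z'$ is a subgradient at $\Omega'$, and (S.3) holds with $\zeta=\|N''\|_F$.

Let $F$ be the objective in (2.1). The eigenvalues of $\Omega'$ are bounded away from zero and infinity. Thus, for symmetric $D$ in a Frobenius ball of constant radius,
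$$F(\Omega'+D)-F(\Omega')\ge-\zeta\|D\|_F+c\|D\|_F^2 .$$
By convexity, the global minimizer lies within Frobenius distance $C\zeta$ of $\Omega'$. $\square$

We now prove the theorem. Lemma 3 gives $\|\widehat W-W_0\|_2=O_P(k\mu_n^*)=o_P(1)$. Normalizing $\mathbf S_n$ then shows that, with probability tending to one,
$$|N_{jl}|\le C\mu_n^*+C\big[|(E_2)_{jl}|+|(\Gamma_0)_{jl}|\{(E_2)_{jj}+(E_2)_{ll}\}\big]\quad\text{for all }j,l.$$
The rows of $\Gamma_0$ have bounded Euclidean norms, so the matrix in square brackets has Frobenius norm at most $C\|E_2\|_F$. If $A\ge C/c_1$, it follows that $\|N''\|_F=O_P(k\mu_n^*)$.

Lemma 4 yields $\|\widehat\Omega_{\mu_n,\infty}-\Omega_0\|_2=O_P(k\mu_n)$. With probability tending to one, this matrix satisfies the constraint and so equals $\widehat\Omega_{\mu_n,\kappa_n}$. Rescaling by $\widehat W$ completes the proof. $\square$

### S.4. Proof of Theorem 3

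Let $\mathcal Q(q,m,\theta,\omega)$ be the law on $\mathbb R^q$ of
$$G+\xi\sqrt{n\theta}\,z .$$
Here $G\sim N(0,I)$, $\xi\sim\text{Bernoulli}(\omega/n)$, and $z$ is uniform on the vectors with $m$ entries $\pm m^{-1/2}$ and all other entries zero. The three are independent. This law has mean zero and covariance $(1+\omega\theta/q)I$, and
$$E|\xi\sqrt{n\theta}\,z_j|^\beta=\frac{\omega m}{nq}\Big(\frac{n\theta}{m}\Big)^{\beta/2}. \tag{S.4}$$
We call an observation with $\xi=1$ an outlier.

Take $\theta=\min(1,\rho_n)/16$, $P_0=\mathcal Q(p,k,\theta,1)$ and $P_z=N(0,I+\theta zz^T)$. For $P_0$, the quantity (S.4) is at most one. Hence all these laws belong to $\mathcal P_k$.

Under $P_0$, the sample contains exactly one outlier with probability $(1-1/n)^{n-1}\ge e^{-1}$. Condition on this event, on the index of the outlier, and on its direction $z$. We compare the resulting law of $(\overline X,\mathbf S_n)$ with its law under $P_z$. In both cases the observations are independent and normal with a common covariance, so $\overline X$ and $\mathbf S_n$ are independent.

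The two laws of $\sqrt n\,\overline X$ differ only in direction $z$, where they are $N(\sqrt\theta,1)$ and $N(0,1+\theta)$. Their Kullback–Leibler divergence is $\frac12\log(1+\theta)$. By Pinsker's inequality, their total variation distance is at most $\sqrt\theta/2$.

Next, put $f=n-1$ and use an orthonormal basis of $\mathbb R^p$ that starts with $z$. In both cases, $n\mathbf S_n$ is the Gram matrix of $p$ independent vectors in $\mathbb R^f$. All are standard normal except the first, which we call $y$. By rotation invariance, the conditional law of $\mathbf S_n$ given $y$ depends only on $\|y\|_2^2$, and in the same way in both cases.

With the outlier, $\|y\|_2^2$ is non-central $\chi_f^2$ with non-centrality $f\theta$. Under $P_z$, it is non-central $\chi_f^2$ with random non-centrality $\theta\chi_f^2$. Both laws are therefore of the form $\chi^2_{f+2J}$. In the first case, $J$ is Poisson with mean $f\theta/2$. In the second, $J$ is Poisson with a random mean $L$, where $EL=f\theta/2$ and $\operatorname{var}L=f\theta^2/2$.

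The total variation distance between a Poisson law with random mean $L$ and the Poisson law with mean $EL$ is at most $\operatorname{var}(L)/EL$ (Barbour, Holst and Janson (1992), Theorem 1.C). Here this ratio is $\theta$. The two laws of $(\overline X,\mathbf S_n)$ are thus within $\theta+\sqrt\theta/2<1/4$ in total variation.

The precision matrix $\Theta^{(0)}$ of $P_0$ is a multiple of $I$, while that of $P_z$ has eigenvalues $1$ and $(1+\theta)^{-1}$. Their distance is at least $\theta/\{2(1+\theta)\}>2\theta/5$. Let $\alpha$ be the supremum in the theorem, and let
$$\mathcal A=\{\|\widetilde\Theta-\Theta^{(0)}\|_2\ge\theta/5\}.$$
Then $P_z(\mathcal A)\ge1-\alpha$ for every $z$. Hence $\alpha\ge P_0(\mathcal A)\ge e^{-1}(3/4-\alpha)$, which gives $\alpha\ge3/\{4(1+e)\}>1/5$. $\square$

### S.5. Proof of Theorem 4

We can take $k$ even, since $\mathcal P_{k-1}\subset\mathcal P_k$ and the rates change by bounded factors. Let $u$ and $v$ be the unit vectors that are positive and constant on the first and second halves of $\{1,\dots,k\}$, respectively, and zero elsewhere. Put
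$$B=I+\tfrac12(uv^T+vu^T),\qquad B^{-1}=I+\tfrac13(uu^T+vv^T)-\tfrac23(uv^T+vu^T).$$
In each law below, $\Gamma_0=B\oplus I$, and the first $k$ coordinates are $N(0,B)$ and independent of the others.

Let $\nu=C_0\sqrt{\log(p)/n}$ for a large absolute constant $C_0$. Then $k\nu\to0$. With probability tending to one,
$$|N_{jl}|\le\nu\quad\text{for all }j\le k\text{ and all }l. \tag{S.5}$$
For $l\le k$, this is the usual bound for normal data. For $l>k$, conditionally on coordinate $l$, the sample correlation is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

*Step 1: two deterministic bounds.* Assume (S.5). Let $(\mu,\kappa)$ be any pair for which $\varepsilon=\|\widehat\Gamma-\Gamma_0\|_2$ is below a small absolute constant. Then $|u^T\widehat\Omega v|\ge1/2$, so $|\widehat\Omega_B|_1\ge k/2$. Since $\|B^{-1}-I\|_*=4/3$, Lemma 2 gives
$$k\mu\le\max(2k\nu,\,6\varepsilon). \tag{S.6}$$

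The extreme eigenvalues $3/2$ and $1/2$ of $\Gamma_0$ are simple and separated from the rest. By the Weyl and Davis–Kahan inequalities, $\Lambda_\pm=m_\pm w_\pm w_\pm^T$, where $m_\pm\ge0$ and the unit vectors $w_\pm$ are within $C\varepsilon$ of $(u\pm v)/\sqrt2$. Hence
$$\frac{m_++m_-}{4}\le u^T(\Lambda_+-\Lambda_-)v\le\varepsilon+\frac{k(\nu+\mu)}2\le1 .$$
Let the subscript $\circ$ denote the principal submatrix on the last $p-k$ coordinates. It follows that $\|(\Lambda_+-\Lambda_-)_\circ\|_2\le C\varepsilon^2\le\varepsilon$. Lemma 1 now gives
$$\|(N+\mu Z)_\circ\|_2\le2\varepsilon . \tag{S.7}$$

*Step 2: the Gaussian term.* Let the last $p-k$ coordinates be $\pi^{-1/2}\xi G$. Here $G$ is standard normal, $\xi\sim\text{Bernoulli}(\pi)$ is independent of $G$, and $\pi=\pi(\eta)$ is a small constant. The sample means and the errors of the sample variances are uniformly $O_P(\nu)$.

Condition on the $\xi_i$ and on coordinate $k+1$. The averages $n^{-1}\sum_iX_{i,k+1}X_{il}$, for $l>k+1$, are then i.i.d. centered normal with variance $\{1+o_P(1)\}/(\pi n)$. For small $\pi$, each exceeds $4\nu$ with probability at least $p^{-\eta/2}$. Thus, with probability tending to one, the first row of $N_\circ$ has at least $p^{1-\eta}\ge k^2$ entries above $3\nu$.

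If $\mu\le2\nu$, then (S.7) gives $\varepsilon\ge k\nu/2$. If $\mu>2\nu$, then (S.6) gives $\varepsilon\ge k\nu/3$.

*Step 3: part (a).* Put $\theta=\min(1,\rho_n)$. Step 2 suffices unless $\theta\ge C_1k\nu$, where $C_1$ is a large constant. In that case, give the last coordinates the law $\mathcal Q(p-k,k,\theta,1)$, which is admissible by (S.4). With probability at least $e^{-1}-o(1)$, there is exactly one outlier, with direction $z$ say, and
$$\|(\mathbf S_n)_\circ-I-\theta zz^T\|_{\max}\le C\nu . \tag{S.8}$$
Indeed, the cross terms between the outlier and the normal part are $O(\sqrt{\theta\log(p)/n})$. It follows that $z^TN_\circ z\ge\theta/2-Ck\nu$. Since $|z^TZ_\circ z|\le k$, the bounds (S.6) and (S.7) give $8\varepsilon\ge\theta/2-Ck\nu\ge\theta/4$.

*Step 4: part (b).* Put $\theta=\min\{1/k,(np)^{2/\beta}/n\}$, so that $k\theta=\min(1,k^{2/\beta}\rho_n)$. Step 2 suffices unless $\theta\ge C_1\nu$. In that case use $\mathcal Q(p-k,2,\theta,1)$, which is admissible by (S.4). On the event (S.8), the two coordinates $j,l$ of the outlier satisfy $|(\mathbf R_n)_{jl}|\ge\theta/4>2\nu$.

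If there is no false edge, then $\widehat\Gamma$ is the direct sum of its leading block and a diagonal matrix. The vectors $w_\pm$ are then supported on the leading block, and Lemma 1 gives $(\mathbf R_n)_{jl}+\mu Z_{jl}=0$. Hence $\mu\ge\theta/4$, and (S.6) gives $\varepsilon\ge k\theta/24$.

In each of Steps 2–4, $\|\widehat W-W_0\|_2$ is at most $C/k$ times the lower bound obtained for $\varepsilon$, outside an event of vanishing probability. As $k\to\infty$, (S.1) transfers the bounds to $\widehat\Theta$. Finally, $e^{-1}>1/3$. $\square$

### S.6. Proof of Theorem 5

Let $u=k^{-1/2}(1,\dots,1)^T\in\mathbb R^k$ and
$$B=\Big(1+\frac1{2k}\Big)I-\frac12uu^T.$$
This is a correlation matrix with one eigenvalue $1/2+o(1)$ and all others $1+o(1)$. Take $\ell=\lfloor p/(2k)\rfloor$ independent $N(0,B)$ blocks. Independently, give the remaining $q\ge p/2$ coordinates the law $\mathcal Q(q,k,1,\omega)$.

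Let $\omega\to\infty$ so slowly that $\omega\le\rho_n^{\beta/2}$, $\omega=o(n)$ and $\omega^2k^2/p\to0$. This is possible because $k^2=o(n)$ and $p\ge n$. The quantity (S.4) is at most $2\omega\rho_n^{-\beta/2}\le2$, so the law belongs to $\mathcal P_k$. Also $\omega=o(\ell)$.

With probability tending to one, the number $J$ of outliers satisfies $1\le J\le2\omega$, and their directions $z_1,\dots,z_J$ have disjoint supports. Put
$$\Gamma'=\Gamma_0+\sum_{h\le J}z_hz_h^T,$$
which is block diagonal with blocks of size at most $k$. As in (S.8), $\|\mathbf S_n-\Gamma'\|_{\max}\le C\sqrt{\log(p)/n}$ with probability tending to one. Take $\nu=C_0\sqrt{\log(p)/n}$ with $C_0$ large. Since $k\nu\to0$, the following hold on these events:

- $\|\widehat W-W_0\|_2=o(1)$, and (S.5) holds.
- The entries of $\mathbf R_n$ between different blocks of $\Gamma'$ are at most $\nu$ in absolute value.
- The diagonal blocks of $\mathbf R_n-\Gamma'$ have spectral norm $o(1)$, uniformly.

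*Part (a).* The first claim follows from Theorem 1. For the second, let $\kappa=\infty$ and suppose that $\varepsilon=\|\widehat\Gamma-\Gamma_0\|_2$ is below a small constant. Then $\widehat\Gamma=\mathbf R_n+\mu Z$, so
$$\varepsilon\ge z_1^T(\widehat\Gamma-\Gamma_0)z_1\ge1-o(1)-k\mu.$$
Thus $k\mu\ge1/2$, and in particular $\mu\ge2\nu$. On the first block, $\|B^{-1}-I\|_*\le2$ and
$$|\widehat\Omega_B|_1\ge k\,u^T\widehat\Omega_Bu-\operatorname{tr}\widehat\Omega_B\ge k/2.$$
Lemma 2 gives $\varepsilon\ge1/16$, a contradiction. The claim follows from (S.1).

*Part (b).* Let $A\ge C_0$ and $\kappa=2$. By Lemma 2, $\widehat\Gamma$ has the block structure of $\Gamma'$. Delete the off-diagonal blocks of $M$ and $\Lambda_\pm$ in Lemma 1. This preserves the two identities there, as well as the positive semidefiniteness and the range conditions of $\Lambda_\pm$.

Since $k\mu_n\to0$, we now have $\|M-\Gamma'\|_2=o(1)$. So $M$ has $\ell$ eigenvalues $1/2+o(1)$, $J$ eigenvalues $2+o(1)$, and all others $1+o(1)$. If $b<2a$, then $\widehat\Gamma=M$, whose condition number tends to $4$. Hence $b=2a$, and $\widehat\Gamma$ is $M$ with its eigenvalues clipped to $[a,2a]$.

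Fix $x>0$. If $a\ge1/2+x$, then $\operatorname{tr}\Lambda_+\le2J=o(\ell)$, while $\operatorname{tr}\Lambda_-\ge\ell x/2$. If $a\le1/2-x$, then $\Lambda_-=0$, while $\Lambda_+\ne0$. Both contradict $\operatorname{tr}\Lambda_+=2\operatorname{tr}\Lambda_-$ for large $n$. Thus $a\to1/2$.

On a bounded interval, clipping to $[1/2,1]$ is a uniform limit of polynomials. It is therefore uniformly continuous in spectral norm on bounded sets of symmetric matrices, independently of the dimension. Applied to $\Gamma'$, it gives a matrix within $1/(2k)$ of $\Gamma_0$. Hence $\|\widehat\Gamma-\Gamma_0\|_2\xrightarrow{P}0$, and rescaling by $\widehat W$ completes the proof. $\square$
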